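# Query Complexity of Parallel versus Adaptive Discrimination of Multiple Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive protocols can identify an unknown quantum channel with fewer queries than parallel protocols. We determine how large this advantage can be for an arbitrary finite family of channels and worst-case error probability $\varepsilon$. For input dimension $d\ge4$, output dimension at most $d^a$ with $a\geq4$ fixed, and $0<\varepsilon\le1/d$, we show that the largest ratio of parallel to adaptive query complexity is
$$\Theta\!\left(d^{3/2}\sqrt{\ln(1/\varepsilon)}+d\ln(1/\varepsilon)\right).$$
For $1/d<\varepsilon\le1/3$, our upper and lower bounds differ by a factor $O(\sqrt{\ln d})$. The corresponding ratio for classical and classical–quantum channels is $\Theta(d)$. The upper bound does not depend on the number of channels, and it also applies to strategies with indefinite causal order. It is achieved by a probe state that depends only on the dimensions, the query budget, and the error probability. The same construction reduces multiple channel discrimination to the binary case for every finite output dimension. The exponent $3/2$ in the lower bound comes from noisy rotations that an adaptive protocol with sufficiently many queries can protect by error correction.

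## I. Introduction

For quantum states, multiple hypothesis testing is almost as easy as binary hypothesis testing. If every pair among $M$ states can be distinguished with $n$ samples, then $O(n\ln M)$ samples identify the unknown state [1–3]. For channels, the distinguisher must also choose the inputs, and different pairs may call for different inputs. An adaptive protocol uses earlier outputs to make this choice. A parallel protocol commits to one entangled probe before it sees any output.

Adaptivity is known to help. It can make perfect discrimination possible [4], improve error exponents [5], and produce doubly exponential decay of the error [6]. Indefinite causal order can help further [7]. In the other direction, simulating each query by port-based teleportation converts $n$ adaptive queries into $O(d^2n^2)$ parallel ones at constant accuracy [8], and Ref. [9] gives a parallelization theorem for binary asymmetric discrimination. For tomography of unitary channels, parallel protocols were recently shown to be optimal up to a constant [10] (see also [11]).

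Nuradha and Wilde [12] studied channel discrimination through its query complexity, and Ref. [13] gave further lower bounds for both access models. For two classical or classical–quantum channels and sufficiently small error, Ref. [12] shows that repeating one input is optimal up to a constant factor. It also states an $O(\ln M)$ upper bound for $M$ channels, again by repeating one input. That argument needs a single probe that is good for all pairs at once, and the bound does not hold in general (see Remark 2).

In this work, we ask what such a probe costs, and how many queries adaptivity can save in multiple channel discrimination. For classical channels both questions have a simple answer: one queries each of the $d$ inputs, at the cost of a factor $d$. For quantum channels, we find that the exponent of $d$ is $3/2$.

**Contributions:** Throughout, we write
$$\kappa_d(L):=d^{3/2}\sqrt L+dL. \tag{1}$$
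First, Theorem 2 constructs a probe that does not depend on the channels. Together with Lemma 6, it shows that $O(n\kappa_d(L))$ parallel queries distinguish, with error $e^{-L}$, every pair that $n$ adaptive queries distinguish with error $1/3$. Corollary 7 deduces a reduction from $M$ channels to pairs, with overhead $O(\kappa_d(\ln(M/\varepsilon)))$.

Next, Theorem 8 removes the dependence on $M$, at the price of a polylogarithmic dependence on the output dimension. For output dimension polynomial in $d$, every family that $n$ adaptive queries identify with error $1/3$ can be identified with the same error by $O(nd^{3/2}\sqrt{\ln d})$ parallel queries. In particular, for qubit channels at constant error, adaptivity saves only a constant factor, however many hypotheses there are.

Finally, Theorem 9 (for sufficiently large $d$ and $n$) and Proposition 10 show that both terms in (1) are necessary. Theorem 11 combines these results into the characterization stated in the abstract. It is tight up to constants for $\varepsilon\le1/d$ and leaves a factor $O(\sqrt{\ln d})$ open at constant error.

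Several ingredients have precedents. Optimizing over dilations comes from [13–15]. Purified mixtures of tensor powers serve as universal inputs in the postselection technique [16]. Counting hypotheses through the degree of a polynomial goes back to [17], and a local version for unitaries appears in [18]. The error correction in our adaptive protocol is standard in quantum metrology [19]. The main new steps are the Gaussian probe, with its analysis by contour integration, and an entropy bound that applies to every parallel probe.

## II. Preliminaries and Notations

All systems are finite dimensional. Channels map a system $A$ of dimension $d$ to a system $B$ of dimension $d_B$. We write $\|\cdot\|$ for the operator norm or the Euclidean norm, $\|\cdot\|_1$ for the trace norm, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The letters $c$ and $C$ denote positive universal constants, whose values may change from line to line. Entropies use natural logarithms.

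### A. Quantum Information-Theoretic Quantities

The root fidelity of two states is $f(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1$. It is multiplicative under tensor products.

**Definition 1 (Dilation Distance).** Let $V,V':A\to BE$ be isometric extensions of channels $\mathcal N$ and $\mathcal M$, with $\dim E=dd_B$. Define
$$\delta(\mathcal N,\mathcal M):=\min_{\|W\|\le1}\big\|I-V^\dagger(I_B\otimes W_E)V'\big\|. \tag{2}$$

This quantity lies in $[0,1]$, is symmetric, and does not depend on the extensions. We do not use a triangle inequality for it. Let $\Phi(X):=\operatorname{Tr}_B[V'XV^\dagger]$, so that $\|\Phi(X)\|_1\le\|X\|_1$. Norm duality and the minimax theorem give
$$\delta(\mathcal N,\mathcal M)=\max_{\|X\|_1\le1}\big\{\operatorname{Re}\operatorname{Tr}X-\|\Phi(X)\|_1\big\}. \tag{3}$$

We use the following standard facts.

1. Suppose that $\mathcal N^{\otimes N}$ or $\mathcal M^{\otimes N}$ acts on a purification of a state $\tau$ on $A^{\otimes N}$. By Uhlmann's theorem [20], the two outputs have root fidelity
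$$f=\|\Phi^{\otimes N}(\tau)\|_1. \tag{4}$$

2. The error probability for two equiprobable states is at least $\frac12\big(1-\sqrt{1-f^2}\big)$, which is convex and increasing in $f$. Hence error at most $\varepsilon\le1/2$ requires
$$f\le2\sqrt{\varepsilon(1-\varepsilon)}. \tag{5}$$

3. States $\rho_x$ with priors $p_x$ can be identified with average error at most $\sum_{x\ne y}\sqrt{p_xp_y}\,f(\rho_x,\rho_y)$ [1]. By $\sqrt{p_xp_y}\le(p_x+p_y)/2$ and the minimax theorem, some measurement has worst-case error at most
$$\max_x\sum_{y\ne x}f(\rho_x,\rho_y). \tag{6}$$

4. Let $G$ be a centered Gaussian vector in the space of $d\times d$ Hermitian matrices, with covariance at most the identity in the Hilbert–Schmidt inner product. The Sudakov–Fernique inequality and Gaussian concentration [21] give
$$\Pr\big[\|G\|>2\sqrt d+r\big]\le2e^{-r^2/2}. \tag{7}$$

5. The Gaussian width of a compact set $\mathcal K\subset\mathbb R^m$ is $\omega(\mathcal K):=\mathbb E\sup_{z\in\mathcal K}\langle g,z\rangle$, where $g$ is a standard Gaussian vector. By Sudakov's inequality [21], $\mathcal K$ has a Euclidean $t$-net $\mathcal C$ with
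$$\ln|\mathcal C|\le C\,\omega(\mathcal K)^2/t^2. \tag{8}$$

### B. Setup

An *adaptive protocol* interleaves $n$ queries with arbitrary channels acting on the outputs and a quantum memory, and it ends with a measurement. A *parallel protocol* prepares a probe state on $RA^{\otimes n}$, applies the unknown channel to each input system, and measures $RB^{\otimes n}$ jointly. Every parallel protocol is an adaptive protocol.

Let $J_{\mathcal N}$ be the Choi operator of $\mathcal N$. An *$n$-query tester* is a finite tuple of operators $T_y\ge0$ on $(AB)^{\otimes n}$ such that
$$P(y|\mathcal N):=\operatorname{Tr}\big[T_yJ_{\mathcal N}^{\otimes n}\big] \tag{9}$$
is a probability distribution for every channel $\mathcal N$. Every adaptive protocol defines a tester [22], and so does every strategy with indefinite causal order [7].

## III. A Universal Probe for Pairs of Channels

In this section, we construct one probe that separates every pair of channels whose dilation distance exceeds a given threshold.

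**Theorem 2 (Universal Probe).** *Let $d\in\mathbb N$, $\delta_0\in(0,1]$, and $L\ge1$. There is a probe for*
$$N\le36\,\kappa_d(L)/\delta_0$$
*parallel queries, depending only on $d$, $\delta_0$, and $L$, with the following property. For every output dimension and all channels with $\delta(\mathcal N,\mathcal M)\ge\delta_0$, the two output states have root fidelity at most $8e^{-L}$.*

*Proof.* Set
$$r:=\sqrt{2L},\qquad\sigma:=r/\delta_0,\qquad b:=2\sqrt d+3r,\qquad N:=\lfloor6\sigma bd\rfloor .$$
Then $N\le(12\sqrt2\,d^{3/2}\sqrt L+36dL)/\delta_0$, as required.

Let $G$ be a Gaussian Hermitian matrix with identity covariance, and define
$$\Lambda:=\sigma(bI+G),\qquad\mathcal E:=\{\|G\|\le b\},\qquad\tau_k:=\mathbb E\!\left[\mathbf 1_{\mathcal E}\,e^{-\operatorname{Tr}\Lambda}\frac{\Lambda^{\otimes k}}{k!}\right].$$
On $\mathcal E$ we have $\Lambda\ge0$. Thus $\tau_k\ge0$ and $\sum_{k\ge0}\operatorname{Tr}\tau_k=\Pr[\mathcal E]$.

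The probe is as follows. For each $k\le N$, with probability $\operatorname{Tr}\tau_k$, record $k$ in the reference and feed a purification of $\tau_k/\operatorname{Tr}\tau_k$ to the first $k$ queries. With the remaining probability, record a failure flag. Unused queries receive a fixed state, and their outputs can only decrease the fidelity.

On $\mathcal E$ we have $\operatorname{Tr}\Lambda\le2\sigma bd$. A Poisson variable with mean at most $2\sigma bd$ exceeds $N$ with probability at most
$$e^{2(e-1)\sigma bd-6\sigma bd}\le e^{-L}.$$
The failure flag therefore has probability at most $\Pr[\mathcal E^c]+e^{-L}$.

Now fix the two channels. For an arbitrary complex matrix $Y$, define the trace-class operator
$$\Gamma(Y):=e^{-\operatorname{Tr}Y}\bigoplus_{k\ge0}\frac{\Phi(Y)^{\otimes k}}{k!}.$$
The function $\Gamma$ is entire, and
$$\|\Gamma(Y)\|_1=\exp\big(\|\Phi(Y)\|_1-\operatorname{Re}\operatorname{Tr}Y\big). \tag{10}$$
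In particular, $\|\Gamma(Y)\|_1\le1$ for $Y\ge0$. By (4), the root fidelity of the outputs satisfies
$$f\le\big\|\mathbb E[\mathbf 1_{\mathcal E}\Gamma(\Lambda)]\big\|_1+\Pr[\mathcal E^c]+e^{-L}. \tag{11}$$

We next show that $\Gamma$ decays in one imaginary direction. Let $X=K+iH$ attain the maximum in (3), with $K$ and $H$ Hermitian. Then $\|K\|\le1$ and $\|H\|\le\|H\|_2\le1$. If $s\geq0$ and $Y\ge sI$, then
$$Y+isH=(Y-sK)+sX,\qquad Y-sK\ge0.$$
Consequently,
$$\|\Phi(Y+isH)\|_1\le\operatorname{Tr}(Y-sK)+s(\operatorname{Tr}K-\delta_0)=\operatorname{Tr}Y-s\delta_0.$$
By (10), we obtain
$$\|\Gamma(Y+isH)\|_1\le e^{-s\delta_0}\qquad\text{whenever }Y\ge sI,\ s\ge0. \tag{12}$$

Since $\|H\|_2\le1$, we can write $G=G'+gH$. Here $g$ is a standard real Gaussian, and $G'$ is an independent centered Gaussian matrix with covariance at most the identity. Let
$$\mathcal E':=\{\|G'\|\le2\sqrt d+r,\ |g|\le r\}\subseteq\mathcal E.$$
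By (7) and the scalar Gaussian tail bound, $\Pr[(\mathcal E')^c]\le4e^{-L}$. Hence (11) gives
$$f\le\big\|\mathbb E[\mathbf 1_{\mathcal E'}\Gamma(\Lambda)]\big\|_1+5e^{-L}. \tag{13}$$

Fix $G'$ with $\|G'\|\le2\sqrt d+r$. The remaining expectation in (13) is
$$\frac1{\sqrt{2\pi}}\int_{-r}^re^{-z^2/2}\,\Gamma\big(\sigma(bI+G'+zH)\big)\,dz. \tag{14}$$
Consider $z=u+iv$ with $|u|\le r$ and $0\le v\le r$. We have $\sigma(bI+G'+uH)\ge\sigma rI$, so (12) applies with $s=\sigma v$. The integrand therefore has trace norm at most $e^{-u^2/2+v^2/2-rv}$.

By Cauchy's theorem, we can replace the path in (14) by the other three sides of this rectangle. The top side contributes at most $e^{-r^2/2}$. Each vertical side contributes at most
$$\frac{e^{-r^2/2}}{\sqrt{2\pi}}\int_0^re^{-rv/2}\,dv\le e^{-r^2/2}.$$
Thus (14) has trace norm at most $3e^{-L}$. Averaging over $G'$ and substituting into (13) completes the proof. ∎

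**Remark 1 (Origin of the Exponent $3/2$).** The direction $H$ is unknown when the probe is prepared, so $\Lambda$ fluctuates by about $1/\delta_0$ in each of $d^2$ directions. These fluctuations have operator norm of order $\sqrt d/\delta_0$. Keeping $\Lambda$ positive then requires a trace of order $d^{3/2}/\delta_0$, and this trace is the number of queries.

## IV. Problem Statement for Query Complexity

We work with the worst-case error probability. Remark 3 translates our results to the setting with priors used in [12].

**Definition 3 (Adaptive and Parallel Query Complexities).** Let $\mathcal F=(\mathcal N^x)_{x=1}^M$ be a family of $M\ge2$ distinct channels. The adaptive query complexity $n^*(\mathcal F,\varepsilon)$ is the least $n\in\mathbb N$ for which some $n$-query adaptive protocol outputs $x$ with probability at least $1-\varepsilon$ on $\mathcal N^x$, for every $x$. The parallel query complexity $n^*_\parallel(\mathcal F,\varepsilon)$ is defined in the same way with parallel protocols.

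Both quantities are finite for $\varepsilon>0$.

**Definition 4 (Advantage of Adaptivity).** For $\varepsilon\in(0,1/3]$, let
$$\mathsf R(d,d_B,\varepsilon):=\sup_{\mathcal F}\frac{n^*_\parallel(\mathcal F,\varepsilon)}{n^*(\mathcal F,\varepsilon)},$$
where the supremum is over finite families of any size, with input dimension $d$ and output dimension at most $d_B$.

For comparison, we record the elementary answer for classical inputs.

**Proposition 5 (Classical Inputs).** *Let $\varepsilon\in(0,1/3]$. Among families of classical or classical–quantum channels with $d$ input symbols, the largest ratio $n_\parallel^*/n^*$ lies between $d/6$ and $d$.*

*Proof.* Querying each symbol $n$ times in advance supplies all the outputs that an $n$-query adaptive protocol can request. This gives the upper bound.

For the lower bound, let the channel indexed by $(a,s)\in\{1,\dots,d\}\times\{0,1\}$ always output $a$, and output $s$ as well only on input $a$. Two adaptive queries identify it. A parallel protocol with $N$ queries uses some symbol $a$ with probability at most $N/d$, so its error is at least $(1-N/d)/2$. Hence $N\ge d/3$. ∎

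## V. Query Complexity of Multiple Channel Discrimination

### A. Upper Bounds

Our parallel protocol does not simulate the adaptive one. It uses only two consequences of the existence of a good tester: the hypotheses are separated, and few of them lie near any given channel.

**Lemma 6 (Separation and Local Counting).** *Fix an $n$-query tester, and let $D:=2d^2d_B^2$.*

1. *If $P(\cdot|\mathcal N)$ and $P(\cdot|\mathcal M)$ have total variation distance at least $1/3$, then $\delta(\mathcal N,\mathcal M)>1/(120n)$.*
2. *Suppose that $P(x|\mathcal N^x)\ge2/3$ for every member of a family. For every channel $\mathcal N$, every $u>0$, and every integer $k\ge9u+2$,*
$$\big|\{x:\delta(\mathcal N,\mathcal N^x)\le u/n\}\big|\le4\binom{D+k}{k}.$$

*Proof.* See Appendix A. ∎

**Corollary 7 (Reduction to Pairs).** *Let $\mathcal F$ be a family of $M$ channels with input dimension $d$ and any output dimension. Let $n_2$ be the largest adaptive query complexity of a pair in $\mathcal F$ at error $1/3$. For $\varepsilon\in(0,1/3]$,*
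$$n_2\le n^*(\mathcal F,\varepsilon)\le n^*_\parallel(\mathcal F,\varepsilon)\le C\,n_2\,\kappa_d\big(\ln(M/\varepsilon)\big).$$

*Proof.* The first two inequalities follow from the definitions. For the third, Lemma 6 allows us to apply Theorem 2 to every pair, with $\delta_0=1/(120n_2)$ and $L=\ln(8M/\varepsilon)$. All pairwise root fidelities are then at most $\varepsilon/M$, and (6) applies. ∎

**Remark 2 (Dependence on the Dimension).** The upper bound in [12, Theorem 19] has no factor depending on $d$. Its proof exchanges an infimum over inputs with a maximum over pairs of channels, which is not valid in general.

For a counterexample, take $M$ classical channels with input alphabet $\{1,\dots,M\}$. The $x$th channel outputs $1$ with probability $2/3$ on input $x$, and with probability $1/3$ on every other input. All pairwise squared channel fidelities equal $8/9$, so the stated bound is $O(\ln M)$ at constant error. However, even without the noise, $n$ queries find a uniformly random $x$ with probability at most $(n+1)/M$. Corollary 7 provides a valid reduction to pairs.

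The factor $\ln M$ in Corollary 7 can be arbitrarily large for fixed dimensions. We remove it by combining probes at different scales.

**Theorem 8 (Parallelization of Multiple Channel Discrimination).** *Let $d\ge2$ and $\varepsilon\in(0,1/3]$. Suppose that an $n$-query tester identifies every member of $\mathcal F$ with probability at least $2/3$. Then*
$$n^*_\parallel(\mathcal F,\varepsilon)\le Cn\left[\kappa_d\!\left(\ln\frac{dd_B}{\varepsilon}\right)+d\ln^2(dd_B)\right]. \tag{15}$$
*The probe depends only on $n$, $d$, $d_B$, and $\varepsilon$.*

*Proof.* For each integer $i\ge0$ such that $\delta_i:=2^i/(120n)\le1$, define
$$B_i:=\ln\binom{D+2^{i+2}}{2^{i+2}},\qquad L_i:=B_i+i+\ln\frac{64}{\varepsilon}.$$
Use the tensor product of the probes from Theorem 2 with parameters $(\delta_i,L_i)$, and let $\rho_x$ be the output for $\mathcal N^x$.

Fix $x$. By the first part of Lemma 6, every $y\ne x$ satisfies $\delta_i\le\delta(\mathcal N^x,\mathcal N^y)<2\delta_i$ for one of these values of $i$. By the second part, with $u=2^i/60$ and $k=2^{i+2}$, at most $4e^{B_i}$ indices $y$ correspond to a given $i$. For each of them, the $i$th probe gives $f(\rho_x,\rho_y)\le8e^{-L_i}$. Therefore
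$$\sum_{y\ne x}f(\rho_x,\rho_y)\le\sum_i32e^{B_i-L_i}\le\frac\varepsilon2\sum_{i\ge0}e^{-i}\le\varepsilon.$$
By (6), some measurement has worst-case error at most $\varepsilon$.

The number of queries is at most $4320\,n\sum_i2^{-i}\kappa_d(L_i)$. With $\ell:=\ln(D+1)$, we have
$$B_i\le\min\{2^{i+2}\ell,\ D(i+3)\}.$$
The first bound gives $\sum_i2^{-i}\sqrt{B_i}=O(\sqrt\ell)$. Using the first bound for $2^i\le D$ and the second for $2^i>D$ gives $\sum_i2^{-i}B_i=O(\ell^2)$. Since $\kappa_d$ is subadditive,
$$\sum_i2^{-i}\kappa_d(L_i)=O\!\left(d^{3/2}\sqrt\ell+d\ell^2+\kappa_d(\ln(1/\varepsilon))\right).$$
As $\ell=O(\ln(dd_B))$, this proves (15). ∎

### B. Lower Bounds

We next show that the term $d^{3/2}\sqrt L$ is necessary, even when the probe is designed with full knowledge of the family.

**Theorem 9 (Lower Bound for Parallel Protocols).** *Let $d\ge220$ and $e^{-d}\le\varepsilon\le1/3$, and let $n\ge d^4/\varepsilon$ be an integer. There is a family $\mathcal F$ of $M$ channels with input dimension $d$, output dimension at most $2d^3$, and $\ln M=O(\ln(d/\varepsilon))$, such that*
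$$n^*(\mathcal F,e^{-d})\le n\qquad\text{and}\qquad n^*_\parallel(\mathcal F,\varepsilon)\ge c\,n\,d^{3/2}\sqrt{\ln(1/\varepsilon)}.$$
*The lower bound also holds for the average error under a suitable prior.*

*Proof.* See Appendix B. ∎

The channels apply a weak rotation generated by a few matrix entries of the input, and then measure one of the other entries. Once an adaptive protocol knows which entries carry the rotation, it can correct the measurements exactly. For a parallel probe with too few queries, positivity of density matrices makes the measured entries nearly determine the unmeasured ones. The rotation then does little more than change the phase of each measurement branch.

The term $dL$ dominates when $\varepsilon<e^{-d}$. Its necessity follows by adding an address register to the example of [4].

**Proposition 10 (Very Small Error).** *For every $d\ge4$, there is a family $\mathcal F$ with input dimension $d$ and output dimension at most $d$ such that $n^*(\mathcal F,0)\le3$ and, for all $\varepsilon\in(0,1/4)$,*
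$$n^*_\parallel(\mathcal F,\varepsilon)\ge c\,d\ln\frac1{4\varepsilon}.$$

*Proof.* See Appendix C. ∎

### C. Characterization of the Advantage of Adaptivity

**Theorem 11 (Advantage of Adaptivity).** *Let $d\ge4$, $d_B\ge2d^3$, and $\varepsilon\in(0,1/3]$. Then*
$$c\,\kappa_d\!\left(\ln\frac1\varepsilon\right)\le\mathsf R(d,d_B,\varepsilon)\le C\left[\kappa_d\!\left(\ln\frac{dd_B}\varepsilon\right)+d\ln^2(dd_B)\right]. \tag{16}$$
*Consequently, for fixed $a\ge4$ and all $\varepsilon\in(0,1/d]$,*
$$\mathsf R(d,d^a,\varepsilon)=\Theta\!\left(d^{3/2}\sqrt{\ln(1/\varepsilon)}+d\ln(1/\varepsilon)\right),$$
*with constants depending only on $a$. For $d_B=d^a$ and $1/d<\varepsilon\le1/3$, the bounds in (16) differ by a factor $O(\sqrt{\ln d})$.*

*Proof.* The upper bound is Theorem 8, applied to an optimal adaptive protocol.

For the lower bound, let $L=\ln(1/\varepsilon)$. If $d\ge220$ and $L\le d$, then $\kappa_d(L)\le2d^{3/2}\sqrt L$, and Theorem 9 applies. If $d\ge220$ and $L>d$, then $\kappa_d(L)\le2dL$, and Proposition 10 applies. If $4\le d<220$, then $\kappa_d(L)=O(L)$, and the claim follows from Proposition 10 and the trivial bound $\mathsf R\ge1$.

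For $d_B=d^a$, subadditivity shows that the upper bound is $O(\kappa_d(L)+d^{3/2}\sqrt{\ln d})$. This gives the last two statements. ∎

**Remark 3 (Prior Probabilities).** Suppose that an $n$-query protocol has average error $\varepsilon\le1/4$ on an ensemble of channels. The channels on which its error exceeds $1/3$ have total prior probability at most $3\varepsilon$. Applying Theorem 8 to the remaining channels gives a parallel protocol with average error at most $4\varepsilon$ and the number of queries in (15).

Some loss in the error is unavoidable for a fixed prior. Take the pair from [4], which only adaptive protocols distinguish perfectly. Add two identical channels that output a separate flag, each with prior $\varepsilon$. An adaptive protocol reaches error $\varepsilon$, whereas no parallel protocol does.

## VI. Conclusion

We bounded the ratio of parallel to adaptive query complexity in multiple channel discrimination, uniformly in the number of channels. For input dimension $d\ge4$, output dimension at most $d^a$ with $a\ge4$ fixed, and worst-case error $\varepsilon\le1/d$, the largest ratio is $\Theta(\kappa_d(\ln(1/\varepsilon)))$. Quantum inputs therefore allow a polynomially larger advantage than classical inputs. In this regime, a probe that ignores the identity of the channels is as good, in the worst case and up to constants, as one designed for the family.

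Two questions remain open. The first is whether the factor $\sqrt{\ln d}$ can be removed at constant error. It enters through the union bound (6). The second is whether Theorem 8 holds with no dependence on the output dimension, as its classical counterpart does.

## References

[1] H. Barnum and E. Knill, Reversing quantum dynamics with near-optimal quantum and classical fidelity, J. Math. Phys. **43**, 2097 (2002).

[2] A. W. Harrow and A. Winter, How many copies are needed for state discrimination?, IEEE Trans. Inf. Theory **58**, 1 (2012).

[3] H.-C. Cheng, N. Datta, N. Liu, T. Nuradha, R. Salzmann, and M. M. Wilde, An invitation to the sample complexity of quantum hypothesis testing, npj Quantum Inf. **11**, 94 (2025).

[4] A. W. Harrow, A. Hassidim, D. W. Leung, and J. Watrous, Adaptive versus nonadaptive strategies for quantum channel discrimination, Phys. Rev. A **81**, 032339 (2010).

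[5] F. Salek, M. Hayashi, and A. Winter, Usefulness of adaptive strategies in asymptotic quantum channel discrimination, Phys. Rev. A **105**, 022419 (2022).

[6] R. Vence-Nogueira, Doubly exponential quantum channel discrimination with one qubit of memory, arXiv:2612.49008.

[7] J. Bavaresco, M. Murao, and M. T. Quintino, Strict hierarchy between parallel, sequential, and indefinite-causal-order strategies for channel discrimination, Phys. Rev. Lett. **127**, 200504 (2021).

[8] S. Pirandola, R. Laurenza, C. Lupo, and J. L. Pereira, Fundamental limits to quantum channel discrimination, npj Quantum Inf. **5**, 50 (2019).

[9] B. Bergh, N. Datta, R. Salzmann, and M. M. Wilde, Parallelization of adaptive quantum channel discrimination in the non-asymptotic regime, IEEE Trans. Inf. Theory **70**, 2617 (2024).

[10] E. He, Z. Li, and Y. Yang, Query-optimal unitary channel tomography in diamond distance with parallel access, arXiv:2609.38145.

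[11] N. Scully and S. Zhou, Near-optimal parallel unitary process tomography in diamond distance, arXiv:2609.36127.

[12] T. Nuradha and M. M. Wilde, Query complexity of classical and quantum channel discrimination, Quantum Sci. Technol. **10**, 045075 (2025), arXiv:2504.12989.

[13] Z. Huang, J. J. Meyer, T. Nuradha, and M. M. Wilde, Query complexities of quantum channel discrimination and estimation: A unified approach, arXiv:2511.10832.

[14] A. Fujiwara and H. Imai, A fibre bundle over manifolds of quantum channels and its application to quantum statistics, J. Phys. A **41**, 255304 (2008).

[15] H. Yuan and C.-H. F. Fung, Fidelity and Fisher information on quantum channels, New J. Phys. **19**, 113039 (2017).

[16] M. Christandl, R. König, and R. Renner, Postselection technique for quantum channels with applications to quantum cryptography, Phys. Rev. Lett. **102**, 020504 (2009).

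[17] E. Farhi, J. Goldstone, S. Gutmann, and M. Sipser, Bound on the number of functions that can be distinguished with $k$ quantum queries, Phys. Rev. A **60**, 4331 (1999).

[18] J. Haah, R. Kothari, R. O'Donnell, and E. Tang, Query-optimal estimation of unitary channels in diamond distance, Proc. FOCS (2023).

[19] S. Zhou and L. Jiang, Asymptotic theory of quantum channel estimation, PRX Quantum **2**, 010343 (2021).

[20] A. Uhlmann, The "transition probability" in the state space of a $*$-algebra, Rep. Math. Phys. **9**, 273 (1976).

[21] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Chapters 5 and 7.

[22] G. Chiribella, G. M. D'Ariano, and P. Perinotti, Memory effects in quantum channel discrimination, Phys. Rev. Lett. **101**, 180501 (2008).

[23] A. Acín, Statistical distinguishability between unitary operations, Phys. Rev. Lett. **87**, 177901 (2001).

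## Appendix A: Proof of Lemma 6

Let $E'$ have dimension $2dd_B$. A linear map $V:A\to BE'$ has $D$ entries. Write $|V\rangle\!\rangle$ for its vectorization, and define
$$\Psi(V):=\bigoplus_y\big(T_y^{1/2}\otimes I_{E'}^{\otimes n}\big)|V\rangle\!\rangle^{\otimes n}.$$
This is a vector-valued polynomial in the entries of $V$. Let $\Pi_y$ project onto the $y$th summand. If $V$ is an isometric extension of $\mathcal N$, then $\|\Pi_y\Psi(V)\|^2=P(y|\mathcal N)$.

If $\|V\|\le1$, then $\operatorname{Tr}_{E'}|V\rangle\!\rangle\langle\!\langle V|$ is the Choi operator of a completely positive, trace-nonincreasing map. It is therefore dominated by the Choi operator of a channel, so $\|\Psi(V)\|\le1$. By homogeneity,
$$\|\Psi(V)\|\le\|V\|^n\qquad\text{for all }V. \tag{A1}$$

Fix an extension $V$ of $\mathcal N$ supported on the first summand of $E'=E\oplus E$. Given $\mathcal M$, put $\delta:=\delta(\mathcal N,\mathcal M)$. Extending the optimal contraction in (2) to an isometry $E\to E'$ produces an extension $V+\Delta$ of $\mathcal M$ with
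$$\|V^\dagger\Delta\|=\delta,\qquad\|\Delta\|^2=\|V^\dagger\Delta+\Delta^\dagger V\|\le2\delta.$$
For $|z|=\zeta$, it follows that $\|V+z\Delta\|^2\le1+2(\zeta+\zeta^2)\delta$. Expand $\Psi(V+z\Delta)=\sum_lz^l\Psi_l(\Delta)$. By (A1) and Cauchy's estimate,
$$\|\Psi_l(\Delta)\|\le\zeta^{-l}e^{(\zeta+\zeta^2)n\delta}. \tag{A2}$$

*Separation:* Suppose that $n\delta\le1/120$, and take $\zeta=5$. Then
$$\|\Psi(V+\Delta)-\Psi(V)\|\le e^{1/4}\sum_{l\ge1}5^{-l}<\frac13.$$
The Euclidean distance between two unit vectors bounds the total variation distance between their measurement statistics. This proves the first claim.

*Local counting:* Suppose that $n\delta\le u$, and take $\zeta=2$. By (A2),
$$\Big\|\sum_{l>k}\Psi_l(\Delta)\Big\|\le e^{6u}2^{-k}\le\frac14.$$
The sum $\sum_{l\le k}\Psi_l(\Delta)$ is a polynomial of degree at most $k$ in the $D$ entries of $\Delta$. Its coefficients span a subspace of dimension at most $\binom{D+k}k$, which does not depend on $\Delta$. Let $\Pi$ project onto this subspace.

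For each $x$ being counted, the corresponding unit vector $\Psi^x$ satisfies $\|(I-\Pi)\Psi^x\|\le1/4$. Hence
$$\|\Pi_x\Pi\Psi^x\|\ge\sqrt{2/3}-1/4>1/2,$$
and so $\operatorname{Tr}[\Pi_x\Pi]\ge1/4$. Summing over $x$ and using $\sum_x\Pi_x\le I$ proves the second claim. ∎

## Appendix B: Proof of Theorem 9

We may replace $\varepsilon$ by $\max\{\varepsilon,e^{-d/200}\}$, since this preserves the hypotheses and changes only the constant $c$. Set
$$\lambda:=\ln(1/\varepsilon),\qquad k:=\lceil50\lambda\rceil,\qquad\theta:=\frac{2\pi}{n\sqrt k},\qquad p:=\lfloor d/2\rfloor,\qquad p':=k\lfloor p/k\rfloor .$$
Then $\lambda\ge1$ and $k\le51\lambda\le p$.

Let $\mathcal J$ be the set of pairs $j=(a,b)$ with $1\le a\le p<b\le p+p'$. Its size $m:=pp'$ satisfies $d^2/18\le m\le d^2/4$. Partition $\mathcal J$ into $m/k$ blocks, each consisting of $k$ pairs with the same first index. Define
$$X_j:=|a\rangle\langle b|+|b\rangle\langle a|,$$
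and let $P_{j,o}$, for $o\in\{-1,0,1\}$, be its spectral projectors.

**The family.** A channel is indexed by $(S,w,s)$. Here $S$ is a block, $s\in\{0,1\}$, and $w\in\{-1,0,1\}^S$ is *admissible*, meaning that at least $k/4$ of its entries are nonzero. Put $X_w:=\sum_{j\in S}w_jX_j$ and $U:=e^{i\theta X_w}$. The channel applies $U^s$, draws $j\in\mathcal J$ uniformly, and acts as follows.

- If $j\notin S$, it measures $X_j$ projectively and outputs the post-measurement state with the classical record $(j,0,o)$.
- If $j\in S$, it outputs the state with the classical record $(j,1,w_j)$.

The output dimension is $6md\le2d^3$. The number of channels is at most $2m3^k$, so $\ln M=O(\ln(d/\varepsilon))$.

**Adaptive protocol.** The records of the first $\lfloor n/2\rfloor$ queries reveal $S$ and $w$, except with probability at most $ke^{-\lfloor n/2\rfloor/m}\le e^{-d}$.

All pairs in $S$ share their first index. Hence $X_w=\|w\|\,(|v_+\rangle\langle v_+|-|v_-\rangle\langle v_-|)$ for orthonormal vectors $v_\pm$. For $j\notin S$, the matrices $P_{j,o}$ and $X_w$ have no nonzero entry in a common position. Thus $\operatorname{Tr}[P_{j,o}X_w]=0$, which means that
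$$\|P_{j,o}v_+\|=\|P_{j,o}v_-\|. \tag{B1}$$

Encode a qubit in the vectors $|v_+\rangle|0\rangle$ and $|v_-\rangle|1\rangle$, where the second factor is an ancilla. After a query with record $(j,0,o)$, apply a unitary controlled by the ancilla that maps the normalized vectors $P_{j,o}v_\pm$ back to $v_\pm$. By (B1), each corrected query acts on the encoded qubit exactly as $\operatorname{diag}(e^{is\phi},e^{-is\phi})$, where $\phi=\theta\|w\|\in[\pi/n,2\pi/n]$.

For $s=1$, the eigenvalues of the $\lceil n/2\rceil$th tensor power of this unitary span an arc of length at least $\pi$, in steps of $2\phi\le\pi$. Their convex hull contains zero, so the remaining queries determine $s$ perfectly, as in [23]. This proves that $n^*(\mathcal F,e^{-d})\le n$.

**Parallel protocols.** Let $\beta>0$ be a small universal constant, fixed below. Consider any probe $\psi$, pure without loss of generality, for
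$$N\le\frac{\beta d^{3/2}}\theta=\frac\beta{2\pi}\,n\,d^{3/2}\sqrt k \tag{B2}$$
queries. Since $n\ge d^4/\varepsilon$, we have
$$\eta^2:=\theta^2mkN\le2\beta\varepsilon\le\beta. \tag{B3}$$
Let $f(S,w)$ be the root fidelity between the outputs for $s=0$ and $s=1$. We show in four steps that its average is too large for error $\varepsilon$.

*Step 1: Reduction to a classical random vector.* Consider the measurement that draws $j$ uniformly and measures $X_j$, with no block excluded. It is implemented by the isometry
$$V|\varphi\rangle:=m^{-1/2}\sum_{j,o}P_{j,o}|\varphi\rangle\otimes|j,o\rangle.$$
On the record register, let $z_j:=\theta m\sum_oo\,|j,o\rangle\langle j,o|$. Let $Z_j$ be the sum of $z_j$ over the $N$ records. Measuring the records of $V^{\otimes N}\psi$ defines a random vector $Z\in\mathbb R^m$, whose law does not depend on $(S,w,s)$. Write $Z_{-S}$ for its coordinates outside $S$. We claim that
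$$f(S,w)\ge g(S,w)-\eta,\qquad g(S,w):=\mathbb E\,\Big|\mathbb E\big[e^{i\langle w,Z\rangle}\,\big|\,Z_{-S}\big]\Big|. \tag{B4}$$

Given the records $\mathbf r$ of the actual channel, both outputs are pure. If $M_{\mathbf r}$ is the effect operator of these records, then
$$f(S,w)=\sum_{\mathbf r}\big|\langle\psi|M_{\mathbf r}U^{\otimes N}|\psi\rangle\big|.$$
The measurement $(M_{\mathbf r})$ is a coarse-graining of the one implemented by $V^{\otimes N}$, and $\mathbf r$ determines $Z_{-S}$. For every function $\gamma$ with $|\gamma|\le1$, we therefore have
$$f(S,w)\ge\big|\langle\psi|V^{\dagger\otimes N}\gamma(Z_{-S})V^{\otimes N}U^{\otimes N}|\psi\rangle\big|. \tag{B5}$$

We now move the rotation onto the records, by a computation of the kind used in [14]. Put $z_w:=\sum_jw_jz_j$ and $\Omega:=z_wV-\theta VX_w$. Since $V^\dagger z_wV=\theta X_w$ and $V^\dagger z_w^2V\le\theta^2mkI$, we have $V^\dagger\Omega=0$ and $\|\Omega\|^2\le\theta^2mk$. Thus
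$$\langle w,Z\rangle V^{\otimes N}-\theta V^{\otimes N}\sum_{t=1}^NX_w^{(t)}=\sum_{t=1}^NV^{\otimes(t-1)}\otimes\Omega\otimes V^{\otimes(N-t)}.$$
The summands have orthogonal ranges, so this operator has norm at most $\eta$. Duhamel's formula then gives
$$\big\|V^{\otimes N}U^{\otimes N}-e^{i\langle w,Z\rangle}V^{\otimes N}\big\|\le\eta.$$
Substitute this into (B5), and choose $\gamma$ to cancel the phase of the conditional expectation. This proves (B4).

*Step 2: The vector $Z$ lies near a small net.* Define
$$\mathcal K:=\big\{\theta N(\operatorname{Tr}[X_j\rho])_{j\in\mathcal J}:\rho\text{ is a state on }A\big\}.$$
Measure the $N$ systems one at a time, and let $\rho_t$ be the state of the $t$th system given the earlier records. Its contribution to $Z$ has norm at most $\theta m$ and conditional mean $\theta(\operatorname{Tr}[X_j\rho_t])_j$. The sum of these conditional means belongs to $\mathcal K$. Orthogonality of martingale differences and (B3) give
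$$\mathbb E\operatorname{dist}(Z,\mathcal K)^2\le N\theta^2m^2\le\beta m.$$

The Gaussian width of $\mathcal K$ is $\theta N$ times the expected norm of a $p\times p'$ standard Gaussian matrix. That expected norm is at most $\sqrt p+\sqrt{p'}\le\sqrt{2d}$ [21]. By (B2),
$$\omega(\mathcal K)\le\sqrt2\,\beta d^2\le26\beta m.$$
By (8), $\mathcal K$ has a $\sqrt{\beta m}$-net with at most $e^{C\beta m}$ points. The net point $\widehat Z$ nearest to $Z$ therefore satisfies
$$H(\widehat Z)\le C\beta m,\qquad\mathbb E\|Z-\widehat Z\|^2\le4\beta m. \tag{B6}$$

*Step 3: An entropy bound.* Given $Z$, prepare qubits $Q=(Q_j)_{j\in\mathcal J}$ in the product of the states $|\chi(Z_j)\rangle$, where
$$|\chi(z)\rangle:=\frac{|0\rangle+e^{iz}|1\rangle}{\sqrt2},\qquad|\langle\chi(z)|\chi(z')\rangle|^2=\cos^2\frac{z-z'}2.$$
Let $h_2$ be the binary entropy. Dephasing $Q_j$ in a basis containing $|\chi(\widehat Z_j)\rangle$ cannot decrease its entropy. With concavity of $h_2$, this gives
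$$H(Q_j|\widehat Z)\le h_2\!\left(\mathbb E\sin^2\frac{Z_j-\widehat Z_j}2\right).$$
By (B6), the average over $j$ of the arguments of $h_2$ is at most $\beta$. Subadditivity and concavity yield
$$H(Q)\le H(\widehat Z)+\sum_jH(Q_j|\widehat Z)\le m\big(C\beta+h_2(\beta)\big).$$
Fix $\beta\le5\cdot10^{-5}$ small enough that the right-hand side is at most $m/2040$.

Order the blocks. The qubits in the blocks preceding $S$ can be prepared from $Z_{-S}$. The chain rule and data processing therefore give
$$\sum_SH(Q_S|Z_{-S})\le H(Q).$$
For a uniformly random block $S$, it follows that
$$\mathbb E_SH(Q_S|Z_{-S})\le\frac k{2040}\le\frac\lambda{40}. \tag{B7}$$

*Step 4: Averaging over $w$.* For now, let the entries of $w$ be independent, equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Then $\mathbb E_we^{i\langle w,u\rangle}=\prod_{j\in S}\cos^2(u_j/2)$.

Let $Z'$ be a conditionally independent copy of $Z$ given $Z_{-S}$, and let $\varrho_S$ be the state of $Q_S$ given $Z_{-S}$. The conditional expectation in (B4) has modulus at most one, so
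$$\begin{aligned}
\mathbb E_w\,g(S,w)&\ge\mathbb E_w\,\mathbb E\,\Big|\mathbb E\big[e^{i\langle w,Z\rangle}\,\big|\,Z_{-S}\big]\Big|^2\\
&=\mathbb E\prod_{j\in S}\cos^2\frac{Z_j-Z_j'}2\\
&=\mathbb E\operatorname{Tr}\varrho_S^2\ \ge\ e^{-H(Q_S|Z_{-S})}.
\end{aligned}$$
The last step uses $\operatorname{Tr}\varrho^2\ge e^{-H(\varrho)}$ and Jensen's inequality. Averaging over $S$ and applying (B7) gives $\mathbb E_{S,w}\,g\ge e^{-\lambda/40}$.

By Hoeffding's inequality, $w$ fails to be admissible with probability at most $e^{-k/8}\le e^{-6\lambda}$. Define the prior by conditioning $w$ on admissibility and taking $S$ and $s$ uniform. By (B3) and the choice of $\beta$, we have $\eta\le e^{-\lambda/20}/100$. Since $g\le1$ and $\lambda\ge1$, (B4) shows that under this prior
$$\mathbb E\,f(S,w)\ge e^{-\lambda/40}-e^{-6\lambda}-\eta>e^{-\lambda/20}=\varepsilon^{1/20}\ge2\sqrt{\varepsilon(1-\varepsilon)}.$$
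The last inequality holds because $2\varepsilon^{9/20}\sqrt{1-\varepsilon}$ is increasing on $(0,1/3]$ and is less than one at $1/3$.

By (5) and the convexity stated before it, the average error exceeds $\varepsilon$, even if $S$ and $w$ are revealed before the final measurement. A parallel protocol with error at most $\varepsilon$ must therefore violate (B2). Since $k\ge50\ln(1/\varepsilon)$, the theorem follows. ∎

## Appendix C: Proof of Proposition 10

We recall the two channels $\mathcal H_0,\mathcal H_1$ of [4], which act on two qubits. The channel $\mathcal H_s$ has a key state, equal to $|0\rangle$ for $s=0$ and to $|+\rangle$ for $s=1$. It measures its first qubit in the computational basis.

- On outcome $0$, it outputs the key.
- On outcome $1$, it measures the second qubit in the basis containing the key. It outputs $|s\rangle$ if it finds the key, and $I/2$ otherwise.

Two adaptive queries determine $s$: obtain the key, then feed it back.

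Consider the products $K^\dagger K'$, where $K$ and $K'$ are Kraus operators of $\mathcal H_0$ and $\mathcal H_1$. Their span contains
$$|00\rangle\langle00|,\qquad|01\rangle\langle01|,\qquad|10\rangle\langle1{-}|,\qquad|11\rangle\langle1{+}|,\qquad|11\rangle\langle1{-}|.$$
It therefore contains a positive definite operator, because
$$|0\rangle\langle-|+|1\rangle\langle+|-2|1\rangle\langle-|=\frac1{\sqrt2}\begin{pmatrix}1&-1\\-1&3\end{pmatrix}>0.$$
After rescaling, the extensions $V_0,V_1$ of these channels satisfy $V_0^\dagger(I\otimes W)V_1\ge\gamma I$ for a contraction $W$ and a universal constant $\gamma\in(0,1)$.

Let $d':=\lfloor d/4\rfloor$, and choose mutually orthogonal rank-four projectors $\Pi_1,\dots,\Pi_{d'}$ on $A$. The channel indexed by $(a,s)$ outputs $a$ and measures $\{\Pi_a,I-\Pi_a\}$. It applies $\mathcal H_s$ on the first outcome and outputs an erasure flag on the second. The output dimension is $3d'\le d$, and three adaptive queries identify $(a,s)$ without error.

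For fixed $a$, the two channels agree on the second outcome. Their extensions $V,V'$ hence satisfy, for some contraction $W_a$,
$$V^\dagger(I\otimes W_a)V'\ge\gamma\Pi_a+(I-\Pi_a).$$
Consider an $N$-query probe, pure without loss of generality, with input marginal $\tau$. Put $N_a:=\sum_{t=1}^N\Pi_a^{(t)}$. Some $a$ satisfies $\operatorname{Tr}[\tau N_a]\le N/d'$. For this $a$, (4) and Jensen's inequality show that the outputs for $s=0$ and $s=1$ satisfy
$$f\ge\operatorname{Tr}\big[\tau\gamma^{N_a}\big]\ge\gamma^{N/d'}.$$
By (5), error at most $\varepsilon$ requires $f\le2\sqrt\varepsilon$. We conclude that
$$N\ge\frac{d'}{2\ln(1/\gamma)}\ln\frac1{4\varepsilon}.\qquad∎$$
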